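\documentclass{amsart}
\usepackage{amssymb}

\begin{document}

\title[One sample per neuron]{One sample per neuron suffices in Kolmogorov's three layer network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ismailov proved that Kolmogorov's network with $2d+1$ middle neurons implements every function $F$ of $d$ variables. We show that its outer functions can be taken to be $(-1)^kF\circ\gamma_k$, where the maps $\gamma_k$ are independent of $F$. The resulting formula holds for functions with values in any group. We also prove a lower bound that matches this width. With at most $2d$ continuous middle neurons, outer functions whose values each depend on a bounded number of values of $F$ approximate, in the worst case, no better than the zero function.
\end{abstract}

\maketitle

\section{Introduction}

Kolmogorov's superposition theorem \cite{Kol} divides the task of computing a multivariate function into two parts. The inner functions are fixed once and for all, and all information about the target is stored in finitely many outer functions of one variable. Hecht-Nielsen \cite{Hecht} read this as a statement about three-layer neural networks. In this paper we ask how much of the target one has to know in order to find a single value of an outer function.

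Let $d>1$ and $\mathbb{I}=[0,1]$. In Sprecher's version of the theorem \cite{Sp}, the middle layer sends an input $\mathbf{x}\in\mathbb{I}^d$ to the numbers
\begin{equation*}
z_k(\mathbf{x})=\sum_{j=1}^{d}\lambda^{j-1}\phi(x_j+\epsilon k),\qquad k=0,\dots,2d. \tag{1}
\end{equation*}
We call the $z_k$ transfer functions. The classical results concern continuous targets. Ismailov removed this restriction.

\bigskip

\textbf{Theorem 1} (Ismailov \cite{Is}). \textit{There are a monotonic Lipschitz function $\phi$ and nonzero constants $\lambda,\epsilon$ such that every function $F:\mathbb{I}^d\to\mathbb{R}$ has the form
\begin{equation*}
F(\mathbf{x})=\sum_{k=0}^{2d}h_k(z_k(\mathbf{x}))
\end{equation*}
with suitable functions $h_k:\mathbb{R}\to\mathbb{R}$.}

\bigskip

The proof, which builds on \cite{Is08}, extends a linear functional by Zorn's lemma. It gives no description of the $h_k$, and \cite{Is} ends by asking for learning algorithms. Ismayilova and Ismailov \cite{II} later showed that a single outer function suffices and that it can be chosen bounded when $F$ is bounded. For the latter they used the duality method of Sternfeld \cite{St78}. Dzhenzher \cite{Dz26} carried these results over to reparameterized middle layers. Both papers obtain the outer functions from duality or from Zorn's lemma, and both point to the lack of a construction.

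We prove that, for a suitable $\phi$, one can take
\begin{equation*}
h_k(t)=(-1)^kF(\gamma_k(t)),
\end{equation*}
where the maps $\gamma_k:\mathbb{R}\to\mathbb{I}^d$ are the same for all $F$. Thus each value of an outer function is, up to sign, one sample of the target. Outer functions of the form $F\circ\gamma$ are familiar when the transfer function is allowed to be discontinuous, since it can then be injective (see Schmidt-Hieber \cite{Sch}). Our transfer functions are Lipschitz, and the formula rests on cancellation. It remains true for functions with values in an arbitrary group. Group-valued superpositions were recently studied in \cite{Dz27}, for continuous maps into Lie groups.

The second question is whether the middle layer can be made smaller. Sternfeld \cite{St85} proved that $2d$ continuous transfer functions do not suffice to represent continuous targets with continuous outer functions (see also \cite{Lev,Dz25}). His obstruction is that the outer functions are forced to be large. This is no obstacle in the setting of Theorem 1, where they may be unbounded. We prove a lower bound of a different kind, with no assumption on the size or regularity of the outer functions. For any $2d$ continuous transfer functions there are training sets of arbitrarily large size $K$ on which a rule that fits all labellings must consult at least a constant times $K^{1/4}$ labels to find some outer value. So $2d+1$ neurons need one sample per value, while for $2d$ neurons no bounded number of samples is enough.

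\section{Main results}

We begin with the representation formula.

\bigskip

\textbf{Theorem 2.} \textit{Let $d>1$ and $\epsilon\neq0$. Let $\lambda$ be a real number for which the $2^d$ sums $\sum_{j\in A}\lambda^{j-1}$, $A\subset\{1,\dots,d\}$, are distinct, for example $\lambda=2$. Then there are a nondecreasing Lipschitz function $\phi:\mathbb{R}\to\mathbb{R}$ and maps $\gamma_0,\dots,\gamma_{2d}:\mathbb{R}\to\mathbb{I}^d$ such that, with $z_k$ given by {\rm(1)},
\begin{equation*}
F(\mathbf{x})=\sum_{k=0}^{2d}(-1)^kF\big(\gamma_k(z_k(\mathbf{x}))\big) \tag{2}
\end{equation*}
for every function $F:\mathbb{I}^d\to\mathbb{R}$ and every $\mathbf{x}\in\mathbb{I}^d$.}

\textit{More generally, if $F$ maps $\mathbb{I}^d$ into any group and $\mathbf{p}_k=\gamma_k(z_k(\mathbf{x}))$, then
\begin{equation*}
F(\mathbf{x})=F(\mathbf{p}_0)\,F(\mathbf{p}_1)^{-1}F(\mathbf{p}_2)\cdots F(\mathbf{p}_{2d-1})^{-1}F(\mathbf{p}_{2d}). \tag{3}
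\end{equation*}}

\textit{The same transfer functions implement every continuous real function with continuous outer functions.}

\bigskip

The network here has exactly the architecture of Theorem 1. The outer functions in (2) take no values other than those of $\pm F$. In particular $\sup|h_k|\le\sup|F|$, integer targets have integer outer functions, and a classification $F:\mathbb{I}^d\to\{-1,1\}$ is an exact sum of $2d+1$ signs $h_k(z_k)$. The condition on $\lambda$ cannot be weakened. If two subsets have the same sum, then the corresponding vertices of the cube have the same $z_k$ for all $k$, whatever $\phi$ is.

\bigskip

\textbf{Proof.} We use the following separation property, which comes from Kolmogorov's proof \cite{Kol}.

\bigskip

\textit{Condition (K):} There are finite families $\mathcal{Q}_{\nu,k}$ of compact subsets of $\mathbb{I}^d$, where $\nu\in\mathbb{N}$ and $k=0,\dots,2d$, such that
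\begin{itemize}
\item[(a)] the largest diameter of a member of $\mathcal{Q}_{\nu,k}$ tends to $0$ as $\nu\to\infty$;
\item[(b)] for each $\nu$, every point is covered by at least $d+1$ of the families $\mathcal{Q}_{\nu,0},\dots,\mathcal{Q}_{\nu,2d}$;
\item[(c)] $z_k$ maps different members of $\mathcal{Q}_{\nu,k}$ onto disjoint sets.
\end{itemize}

\bigskip

\textit{Step 1. Construction of $\phi$.} This step is essentially known. It combines Sprecher's shifted grids \cite{Sp} with the category argument and the change of variable found in Kahane \cite{Kah}. We include it for completeness.

Put $a=|\epsilon|$ and $W=[-2da,\,1+(2d+1)a]$. For a positive integer $L\equiv1\pmod{2d+1}$ put $\eta=a/L$. Call the open intervals $(i\eta,(i+1)\eta)$ with $i$ divisible by $2d+1$ gaps. Let $\mathcal{J}_L$ be the family of components of $W$ with the gaps removed. They are closed intervals of length at most $2d\eta$. Since $\epsilon k=\pm Lk\eta$, for every real $u$ at most one of the numbers $u+\epsilon k$, $k=0,\dots,2d$, lies in a gap.

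Consider the complete metric space of continuous nondecreasing functions $\psi$ on $W$, with the uniform distance. Let $O_\nu$ be the set of $\psi$ for which there is an $L\ge\nu$ as above such that the function $\sum_j\lambda^{j-1}\psi(u_j)$ maps the boxes $J_1\times\dots\times J_d$, $J_j\in\mathcal{J}_L$, onto pairwise disjoint sets. By compactness, $O_\nu$ is open.

It is also dense. For large $L$, a given $\psi$ is close to a function that equals a constant $c_J$ on each $J\in\mathcal{J}_L$ and is linear on the gaps, with the $c_J$ strictly increasing. The value on $J_1\times\dots\times J_d$ is then a linear form in these constants, in which $c_J$ has the coefficient $\sum_{j:J_j=J}\lambda^{j-1}$. By the hypothesis on $\lambda$, different boxes give different forms. A small change of the constants therefore makes all the values distinct.

By Baire's theorem we can choose $\psi\in\bigcap_\nu O_\nu$. Let $L_\nu\ge\nu$ be the corresponding integers. Extend $\psi$ continuously by constants to $\mathbb{R}$, let $v$ be its total increase, and put
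\begin{equation*}
\theta(u)=\frac{a}{a+v}\Big(u+\sum_{l\in\mathbb{Z}}\big(\psi(u+la)-\psi(la)\big)\Big).
\end{equation*}
On a bounded set only finitely many terms are nonzero. Hence $\theta$ is an increasing homeomorphism of $\mathbb{R}$ with $\theta(0)=0$ and $\theta(u+a)=\theta(u)+a$. Every increment of $\psi$ is at most $(a+v)/a$ times the corresponding increment of $\theta$. So $\phi=\psi\circ\theta^{-1}$ is nondecreasing and Lipschitz. Moreover $\theta^{-1}(\mathbb{I})\subset[0,1+a]$ and
\begin{equation*}
z_k(\mathbf{x})=\sum_{j=1}^d\lambda^{j-1}\psi\big(\theta^{-1}(x_j)+\epsilon k\big).
\end{equation*}
Let $\mathcal{Q}_{\nu,k}$ consist of the nonempty sets
\begin{equation*}
\{\mathbf{x}\in\mathbb{I}^d:\ \theta^{-1}(x_j)+\epsilon k\in J_j,\ j=1,\dots,d\},\qquad J_1,\dots,J_d\in\mathcal{J}_{L_\nu}.
\end{equation*}
Property (a) follows from the uniform continuity of $\theta$, and (c) from the choice of $\psi$. Property (b) holds because each of the $d$ coordinates excludes at most one $k$. Thus Condition (K) is satisfied.

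The last assertion of the theorem follows by Kolmogorov's iteration. Let $f$ be continuous with uniform norm $1$. Choose $\nu$ so that $f$ oscillates by at most $1/(2d+2)$ on every $Q\in\mathcal{Q}_{\nu,k}$, and choose points $\mathbf{x}_Q\in Q$. By (c) there are continuous functions $g_k$ with $|g_k|\le1/(d+1)$ and $g_k=f(\mathbf{x}_Q)/(d+1)$ on $z_k(Q)$. By (b),
\begin{equation*}
\Big\|f-\sum_kg_k\circ z_k\Big\|\le\frac1{2d+2}+\frac d{d+1}<1.
\end{equation*}
Repeating this with the remainder gives uniformly convergent series for the outer functions.

\medskip

\textit{Step 2. Assigning values to points.} Let $A_\nu(\mathbf{x})$ be the set of the $d+1$ smallest indices $k$ for which $\mathcal{Q}_{\nu,k}$ covers $\mathbf{x}$. Fix a nonprincipal ultrafilter $\mathcal{U}$ on $\mathbb{N}$. For each $\mathbf{x}$ there is exactly one set $A(\mathbf{x})$ with $\{\nu:A_\nu(\mathbf{x})=A(\mathbf{x})\}\in\mathcal{U}$. It has $d+1$ elements, and
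\begin{equation*}
k\in A(\mathbf{x})\cap A(\mathbf{x}'),\quad z_k(\mathbf{x})=z_k(\mathbf{x}')\quad\Longrightarrow\quad\mathbf{x}=\mathbf{x}'. \tag{4}
\end{equation*}
Indeed, for infinitely many $\nu$ both points are covered by $\mathcal{Q}_{\nu,k}$. By (c) they lie in the same member of this family, and (a) gives $\mathbf{x}=\mathbf{x}'$.

\medskip

\textit{Step 3. Pairing the indices.} Let $A\subset\{0,\dots,2d\}$ have $d+1$ elements. We claim that there are an index $\rho_A\in A$ and a bijection $\pi_A$ of $A\setminus\{\rho_A\}$ onto the complement of $A$ with the following property. If elements $g_0,\dots,g_{2d}$ of a group satisfy $g_k=g_{\pi_A(k)}$ for all $k\in A\setminus\{\rho_A\}$, then
\begin{equation*}
g_0\,g_1^{-1}g_2\cdots g_{2d-1}^{-1}\,g_{2d}=g_{\rho_A}. \tag{5}
\end{equation*}
We use induction on $d$, starting from the trivial case $d=0$. If $d\ge1$, there are two consecutive indices exactly one of which lies in $A$. Pair them. Their factors in (5) are adjacent and have opposite exponents, so they cancel. Deleting these two indices and renumbering the rest preserves parities, and the induction hypothesis applies. We fix $\rho_A$ and $\pi_A$ for each $A$.

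\medskip

\textit{Step 4. The maps $\gamma_k$.} We define a directed graph on the set $\{0,\dots,2d\}\times\mathbb{R}$. Say that the vertex $(k,t)$ belongs to $\mathbf{x}$ if $k\in A(\mathbf{x})$ and $z_k(\mathbf{x})=t$. By (4), a vertex belongs to at most one point.

Suppose that $(k,t)$ belongs to $\mathbf{x}$, and write $A=A(\mathbf{x})$. If $k=\rho_A$, mark the vertex with the point $\mathbf{x}$. Otherwise draw an arrow
\begin{equation*}
(k,t)\longrightarrow(l,z_l(\mathbf{x})),\qquad l=\pi_A(k).
\end{equation*}
There are no other marks or arrows. At most one arrow leaves any vertex, and none leaves a marked vertex.

Start at $(k,t)$ and follow the arrows. If after finitely many steps, possibly none, we reach a marked vertex, let $\gamma_k(t)$ be its mark. If the walk stops at an unmarked vertex or never stops, put $\gamma_k(t)=\mathbf{0}$. In every case the two ends of an arrow receive the same point.

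Now fix $\mathbf{x}$, and put $A=A(\mathbf{x})$ and $\mathbf{p}_k=\gamma_k(z_k(\mathbf{x}))$. By construction,
\begin{equation*}
\mathbf{p}_{\rho_A}=\mathbf{x},\qquad \mathbf{p}_k=\mathbf{p}_{\pi_A(k)}\quad\text{for }k\in A\setminus\{\rho_A\}.
\end{equation*}
Applying (5) to $g_k=F(\mathbf{p}_k)$ gives (3), of which (2) is a special case. \hfill$\square$

\bigskip

Steps 2--4 apply to any transfer functions that satisfy Condition (K). On a finite training set $P$ they need no ultrafilter. Choose $\nu$ so that the diameters in (a) are smaller than all distances between different points of $P$, and use $A_\nu$ in place of $A$. Then (4) holds on $P$. Carry out Step 4 for the points of $P$ only, with any point of $P$ in place of $\mathbf{0}$. This is a search in a graph with at most $(2d+1)|P|$ vertices, made before any label is seen. Every labelling of $P$ is then fitted exactly by copying labels.

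We turn to the lower bound. From now on $z_1,\dots,z_m$ are arbitrary continuous real functions on $\mathbb{I}^d$, not necessarily of the form (1). A \textit{learning rule} on a set $P\subset\mathbb{I}^d$ assigns to each $F:P\to\{-1,1\}$ functions $h_1^F,\dots,h_m^F:\mathbb{R}\to\mathbb{R}$. Its \textit{error} is
\begin{equation*}
\sup_F\ \sup_{\mathbf{x}\in P}\ \Big|F(\mathbf{x})-\sum_{k=1}^mh_k^F(z_k(\mathbf{x}))\Big|.
\end{equation*}
The rule is \textit{$N$-local} if for all $F$, $k$ and $t$ there is a set $Q\subset P$ of at most $N$ points such that $h_k^{F'}(t)=h_k^F(t)$ whenever $F'=F$ on $Q$. This covers every procedure that finds $h_k^F(t)$ from at most $N$ samples, even if it chooses them adaptively and combines them nonlinearly. The rule $h_k^F=0$ has error $1$. Theorem 2 gives a $1$-local rule with error $0$ for $m=2d+1$.

\bigskip

\textbf{Theorem 3.} \textit{Let $d>1$, $m\le2d$, and let $z_1,\dots,z_m:\mathbb{I}^d\to\mathbb{R}$ be continuous. There are a constant $C$ and arbitrarily large finite sets $P\subset\mathbb{I}^d$ such that, for every $N$, each $N$-local learning rule on $P$ has error at least
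\begin{equation*}
1-CN|P|^{-1/4}.
\end{equation*}
Consequently, for every $N$, each $N$-local learning rule on $\mathbb{I}^d$ has error at least $1$.}

\bigskip

For a finite set $P$ with nonzero real weights $\mu(\mathbf{x})$, $\mathbf{x}\in P$, put
\begin{equation*}
B(\mu)=\Big\{(k,t):\ \sum_{\mathbf{x}\in P,\ z_k(\mathbf{x})=t}\mu(\mathbf{x})\ne0\Big\}.
\end{equation*}
In this notation the key condition of \cite{Is} reads as follows.

\bigskip

\textit{Condition (Z):} $B(\mu)\neq\emptyset$ for every nonempty finite set $P$ and all nonzero weights $\mu$ on $P$.

\bigskip

If Condition (Z) fails, Theorem 3 is easy. If it holds, we shall construct weights $\pm1$ for which $B(\mu)$ is much smaller than $P$. The idea of using such alternating configurations, and of finding them through the dimensions of projections, is due to Sternfeld \cite{St85}. In our version only Condition (Z) is assumed, and we count the uncancelled values instead of their total weight.

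We use three classical facts about compact metric spaces, all in \cite{HW}. The first is the countable sum theorem for dimension. The second is that $\dim Y\le n$ if and only if every continuous map from a closed subset of $Y$ into the sphere $\mathbb{S}^n$ extends over $Y$. The third is Borsuk's theorem that such a map extends whenever a homotopic map does. The following lemma is a known refinement of Hurewicz's theorem on dimension-lowering maps, and a special case of a theorem of Vainstein.

\bigskip

\textbf{Lemma 1.} \textit{Let $Y$ be a compact metric space with $\dim Y\ge r\ge1$, and let $u:Y\to\mathbb{R}$ be continuous. Then either $\dim u^{-1}(t)\ge r$ for some $t$, or $\dim u^{-1}(t)\ge r-1$ for all $t$ in some open interval.}

\bigskip

\textbf{Proof.} Suppose that all fibres have dimension at most $r-1$, and that those over a dense set of $t$ have dimension at most $r-2$. (The empty set has dimension $-1$.) Let $f$ map a closed set $H\subset Y$ continuously into $\mathbb{S}^{r-1}$. For each $t$ it extends over $H\cup u^{-1}(t)$, and hence over a neighbourhood of this set. By compactness there are $t_0<\dots<t_l$ in the dense set such that the sets $Y_i=u^{-1}[t_{i-1},t_i]$ cover $Y$ and $f$ has an extension $f_i$ over each $H\cup Y_i$.

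Let $g$ extend $f$ over $H\cup Y_1\cup\dots\cup Y_i$. The restrictions of $g$ and $f_{i+1}$ to $H\cup u^{-1}(t_i)$ are homotopic, because they agree on $H$ and $\dim(u^{-1}(t_i)\times[0,1])\le r-1$. By Borsuk's theorem, $g$ can be continued over $Y_{i+1}$. By induction $f$ extends over $Y$. So $\dim Y\le r-1$, a contradiction. \hfill$\square$

\bigskip

For a set $S$ of indices write $z_S=(z_k)_{k\in S}$. The next lemma says that near a suitable point we can prescribe, on average, each nonconstant transfer function at least half of the time.

\bigskip

\textbf{Lemma 2.} \textit{Let $z_1,\dots,z_m$ be as in Theorem 3 and satisfy Condition (Z). Then there are a compact set $X\subset\mathbb{I}^d$, a point $\mathbf{a}\in X$, a set of indices $T$, and a list $S_1,\dots,S_p$ of subsets of $T$ (repetitions allowed) such that}
\begin{itemize}
\item[(i)] \textit{$z_k$ is constant on $X$ for $k\notin T$;}
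\item[(ii)] \textit{each $S_l$ has at least two elements, and each $k\in T$ lies in at least $p/2$ members of the list;}
\item[(iii)] \textit{each $z_{S_l}$ maps every neighbourhood of $\mathbf{a}$ in $X$ onto a neighbourhood of $z_{S_l}(\mathbf{a})$ in $\mathbb{R}^{S_l}$.}
\end{itemize}

\bigskip

\textbf{Proof.} \textit{Step 1. The choice of $X$.} Call a compact set $X\subset\mathbb{I}^d$ admissible if $\dim X\ge2$ and at most $2\dim X$ of the $z_k$ are nonconstant on $X$. The cube is admissible. Choose an admissible $X$ on which the number of nonconstant $z_k$ is least. Let $T$ be the set of their indices, $q=|T|$ and $n=\dim X$. Thus $n\ge2$ and $q\le2n$.

Remove from $X$ the union of all its relatively open subsets of dimension less than $n$. By the sum theorem, what remains is a nonempty compact set all of whose nonempty relatively open subsets have dimension $n$. It is admissible, and by minimality it has the same $T$. We take it as $X$.

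For a nonempty open $U\subset X$, let $\mathcal{S}(U)$ be the family of $n$-element sets $S\subset T$ for which $z_S(U)$ has nonempty interior. Choose $U_*$ so that $\mathcal{S}=\mathcal{S}(U_*)$ has the fewest members. Then
\begin{equation*}
\mathcal{S}(U)=\mathcal{S}\quad\text{for every nonempty open }U\subset U_*. \tag{6}
\end{equation*}
Fix a compact set $X_0\subset U_*$ of dimension $n$.

\medskip

\textit{Step 2. A greedy choice of indices.} Number the elements of $T$ as $1,\dots,q$ in any order. We show that some $S\in\mathcal{S}$ satisfies
\begin{equation*}
|S\cap\{1,\dots,j\}|\ge j/2,\qquad j=1,\dots,q. \tag{7}
\end{equation*}
By a $j$-fibre we mean a nonempty set $\{\mathbf{x}\in X_0:z_1(\mathbf{x})=t_1,\dots,z_j(\mathbf{x})=t_j\}$. The only $0$-fibre is $X_0$. Condition (Z), applied to two points with weights $1$ and $-1$, shows that the $q$-fibres are single points. By the minimality of $q$,
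\begin{equation*}
\text{a $j$-fibre $Y$ with $j\ge1$ and $\dim Y\ge2$ has }\dim Y<(q-j)/2. \tag{8}
\end{equation*}

Only countably many $(q-1)$-fibres have positive dimension. Indeed, $z_q$ embeds such a fibre in the line, so its image contains an interval. The images of two different $(q-1)$-fibres cannot have two common values, since the four corresponding points with weights $1,-1,-1,1$ would violate Condition (Z). So the intervals have disjoint interiors. Let $E$ be the countable set of all values taken by $z_1,\dots,z_{q-1}$ on the $(q-1)$-fibres of positive dimension.

We claim the following. If $Y$ is a $j$-fibre and $0\le r\le\dim Y$, then there are an $r$-element set $S\subset\{j+1,\dots,q\}$ and a chain $Y=Y_j\supset Y_{j+1}\supset\dots\supset Y_q$, where $Y_i$ is an $i$-fibre, such that $z_S(Y)$ has nonempty interior and
\begin{equation*}
\dim Y_i\ge|S\cap\{i+1,\dots,q\}|\quad(j\le i\le q),\qquad z_k(Y_k)\cap E=\emptyset\quad(k\in S). \tag{9}
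\end{equation*}
Here $\mathbb{R}^\emptyset$ is regarded as a single point. For $r=0$ take $S=\emptyset$ and any chain. This settles $j=q$, and we proceed by downward induction on $j$.

Let $r\ge1$ and apply Lemma 1 to $z_{j+1}$ on $Y$. If some fibre has dimension at least $r$, use the set and the chain given for that fibre by the induction hypothesis, and put $Y$ at the head of the chain. Otherwise the sets $Y^t=Y\cap z_{j+1}^{-1}(t)$ have dimension at least $r-1$ for all $t$ in an interval. For each such $t\notin E$, the induction hypothesis gives an $(r-1)$-element set $S^t$, a chain, and an open box $R^t\subset z_{S^t}(Y^t)$ with rational vertices. By Baire's theorem, $(S^t,R^t)$ equals one and the same pair $(S',R)$ for a set of $t\notin E$ that is dense in some interval $\Delta$. Put $S=\{j+1\}\cup S'$. The set $z_S(Y)$ is compact, so it contains $\Delta\times R$. The chain of any one of these $t$, preceded by $Y$, satisfies (9). This proves the claim.

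Apply the claim to $Y=X_0$ and $r=n$. The resulting $S$ belongs to $\mathcal{S}$. Put $r_j=|S\cap\{j+1,\dots,q\}|$. Since $n\ge q/2$, inequality (7) will follow from $r_j\le(q-j)/2$. For $r_j\ge2$ this is a consequence of (8) and (9). For $r_j\le1$ it can fail only if $j=q-1$ and $q\in S$. In that case $Y_{q-1}$ has positive dimension by (9). As $n\ge2$, the set $S$ also contains some $k<q$. The value of $z_k$ on $Y_{q-1}\subset Y_k$ lies in $E$, contrary to (9). Hence (7) holds.

\medskip

\textit{Step 3. Averaging.} Let $w_k\ge0$, $k\in T$. Number $T$ so that $w_1\ge\dots\ge w_q$, put $w_{q+1}=0$, and take $S$ from (7). Then
\begin{equation*}
\sum_{k\in S}w_k=\sum_{j=1}^q(w_j-w_{j+1})\,|S\cap\{1,\dots,j\}|\ge\frac12\sum_{k\in T}w_k .
\end{equation*}
By the separation theorem, the convex hull of the indicator vectors of the sets in $\mathcal{S}$ therefore contains a vector with all coordinates at least $1/2$. The coefficients of the convex combination solve a finite system of rational linear inequalities, so they can be chosen rational. Clearing denominators gives a list $S_1,\dots,S_p$ of members of $\mathcal{S}$ that satisfies (ii).

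\medskip

\textit{Step 4. The choice of $\mathbf{a}$.} Let $V$ run through a countable base of open subsets of $U_*$, and let $S\in\mathcal{S}$. The boundary of the compact set $z_S(\overline V)$ is closed and nowhere dense in $\mathbb{R}^S$. By (6), its preimage under $z_S$ is nowhere dense in $U_*$. By Baire's theorem some $\mathbf{a}\in U_*$ lies in none of these preimages. If $U$ is a neighbourhood of $\mathbf{a}$, choose $V$ with $\mathbf{a}\in V$ and $\overline V\subset U$. Then $z_S(\mathbf{a})$ is an interior point of $z_S(\overline V)$. This proves (iii). \hfill$\square$

\bigskip

\textbf{Lemma 3.} \textit{Under the hypotheses of Lemma 2, for every positive integer $J$ there are a set $P$ of $pJ^4$ points and weights $\mu:P\to\{-1,1\}$ with $|B(\mu)|\le2mpJ^3$.}

\bigskip

\textbf{Proof.} Put $D=pJ^2$ and $M=pJ^3$. By (iii) and continuity we can choose, from the largest to the smallest, neighbourhoods $U_0\subset U_1\subset\dots\subset U_J$ of $\mathbf{a}$ in $X$ such that
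\begin{equation*}
\prod_{k\in S_l}z_k(U_{i-1})\subset z_{S_l}(U_i),\qquad l=1,\dots,p,\quad i=1,\dots,J. \tag{10}
\end{equation*}
By (ii) and (iii), $z_k(U_0)$ is infinite for $k\in T$. Fix a reserve $R_k\subset z_k(U_0)$ of $D$ values.

We choose the points in $J$ rounds. Round $i$ produces $M$ points of $U_i$, each with weight $(-1)^i$. Every point has a type, and in each round every entry of the list $S_1,\dots,S_p$ serves as a type $J^3$ times. At the start of round $i$ we form, for each $k\in T$, a waiting list. It consists of the points of round $i-1$ whose type does not contain $k$, and it is empty if $i=1$. By (ii), it has at most $M/2$ members.

A point of type $S$ is chosen as follows. For $k\in S$, let $V_k$ be the set of values of $z_k$ on the current $k$-th waiting list, provided that there are at least $D$ such values. Otherwise let $V_k=R_k$. In both cases $V_k\subset z_k(U_{i-1})$. Since $|S|\ge2$, the product $\prod_{k\in S}V_k$ has at least $D^2\ge pJ^4$ elements. This exceeds the number of points chosen so far. Take an element of the product that is not the $z_S$-image of any earlier point. By (10) it equals $z_S(\mathbf{x})$ for some $\mathbf{x}\in U_i$, and this point is new. Add it to $P$.

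For each $k\in S$ for which $V_k$ came from the waiting list, remove from that list one point $\mathbf{x}'$ with $z_k(\mathbf{x}')=z_k(\mathbf{x})$. Call $\{\mathbf{x},\mathbf{x}'\}$ a $k$-pair. For fixed $k$ these pairs are disjoint: a point can be the later member of a $k$-pair only if its type contains $k$, and the earlier member only if it does not. The two points of a $k$-pair have opposite weights and the same value of $z_k$, so they cancel in the definition of $B(\mu)$.

At the end of a round, $z_k$ takes fewer than $D$ values on the $k$-th waiting list. Otherwise it would have taken at least $D$ values throughout the round. Each of the at least $M/2$ points whose type contains $k$ would then have removed a member, and the list would be empty.

Let $k\in T$, and consider a point that is in no $k$-pair. Either its $z_k$-value lies in $R_k$, or it was left on the waiting list at the end of one of the rounds $2,\dots,J$, or it was chosen in round $J$. Hence $z_k$ takes at most
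\begin{equation*}
D+(J-1)D+M=2pJ^3
\end{equation*}
values on such points. For $k\notin T$, the function $z_k$ takes only one value on $P$. Summing over $k$ proves the lemma. \hfill$\square$

\bigskip

\textbf{Proof of Theorem 3.} Given weights $\mu$ on a finite set, put $G(f)=\sum\mu(\mathbf{x})f(\mathbf{x})$. For a learning rule with error $e$ write $y^F=\sum_kh_k^F\circ z_k$. The number $G(y^F)$ depends only on the values $h_k^F(t)$ with $(k,t)\in B(\mu)$.

Suppose first that Condition (Z) fails, so that $B(\mu)=\emptyset$ for some $\mu$. Let $P$ be any finite set containing the support of $\mu$, and let $F=\operatorname{sign}\mu$ on this support. Then
\begin{equation*}
\sum|\mu(\mathbf{x})|=G(F)=G(F-y^F)\le e\sum|\mu(\mathbf{x})|.
\end{equation*}
So every rule on $P$ has $e\ge1$.

Suppose now that Condition (Z) holds. Take $P$ and $\mu$ from Lemma 3, and consider an $N$-local rule on $P$. Let $F=\mu$. There is a set $Q\subset P$ with $|Q|\le N|B(\mu)|$ such that changing $F$ outside $Q$ changes none of the values $h_k^F(t)$, $(k,t)\in B(\mu)$. Let $F'=F$ on $Q$ and $F'=-F$ on $P\setminus Q$. Then $G(y^F)=G(y^{F'})$, and therefore
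\begin{equation*}
2(|P|-|Q|)=G(F)-G(F')=G(F-y^F)-G(F'-y^{F'})\le2e|P|.
\end{equation*}
It follows that
\begin{equation*}
e\ge1-\frac{N|B(\mu)|}{|P|}\ge1-\frac{2mN}{J}=1-2mp^{1/4}N|P|^{-1/4}.
\end{equation*}

Finally, an $N$-local rule on $\mathbb{I}^d$ gives an $N$-local rule on $P$ with no larger error, if we extend each labelling by $1$ outside $P$. Letting $|P|\to\infty$ proves the last assertion. \hfill$\square$

\bigskip

The last assertion does not depend on the targets being discontinuous. It also holds for $N$-local rules defined only on continuous $F$ with $|F|\le1$. In the proof, first extend $F$ from $P$ to such a function. Then choose a continuous $F'$ with $|F'|\le1$ that equals $F$ on the finite set $Q\subset\mathbb{I}^d$ and equals $-F$ on $P\setminus Q$.

\section{Conclusion}

For a suitable $\phi$, the top layer of Kolmogorov's network can be filled in by copying values of the target from places that are fixed in advance. This works for every function on the cube, with values in any group. The number $2d+1$ is the exact threshold for this behaviour. With fewer continuous middle neurons, no bounded number of samples per outer value gives a worst-case error smaller than that of the zero network.

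On a finite training set the sampling points are found by a finite search. On the whole cube they depend on an ultrafilter on $\mathbb{N}$, so formula (2) is not an algorithm there, and we claim no regularity for the maps $\gamma_k$. We do not know whether the exponent $1/4$ in Theorem 3 can be raised to $1$. Nor does that theorem decide whether some $2d$ continuous transfer functions can represent all functions when the number of samples is unrestricted.

\end{document}
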